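# On the Learnability of Randomized Ensembles of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized ensemble classifier (REC) answers each query with one of its $M$ members, drawn at random. Dbouk & Shanbhag (2023) determined how robust an REC can be once its members are given. We ask how well the members can be *chosen from data*. Suppose they come from a class of VC dimension $V$, and the goal is to match the adversarial risk of the best REC with $m\le M$ members. We show that a gap survives at every sample size, and that its worst-case value is $m^{\frac12-\frac1{2V}}/M$, up to constants depending on $V$ and one factor of $\ln(2m)$. For $m=1$ the gap is exactly $\min\{1,(2^V-1)/M\}$. The lower bound holds for every training algorithm and every infinite perturbation set, including the $\ell_p$ balls. The upper bound is attained by splicing together members of many separately trained ensembles.

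## 1. Introduction

Randomized ensembles (Pinot et al., 2020) defend against adversarial perturbations at the inference cost of a single model. Their main cost is the number $M$ of members that must be trained and stored. Dbouk & Shanbhag (2023) quantified what these members can buy. If the individual adversarial risks are $\eta_1\le\dots\le\eta_M$, then no sampling probability achieves risk below $\min_k \eta_k/k$, and this bound is tight. They also gave an algorithm for the sampling probability (OSP) and a boosting algorithm for the members (BARRE). Observing that trained RECs fall well short of their bound, they concluded that considerable improvement should be possible.

That theory treats the members as fixed, and its guarantee for OSP concerns the empirical risk. It leaves open how far any successor to BARRE can go. *If a good $M$-member REC exists, can we learn one that is as good? If not, how many extra members does learning cost?*

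Without an adversary these questions are easy. Mixtures over a VC class obey uniform convergence, so enough data closes the gap with no extra members. With an adversary the answer is different.

**Contributions.** We determine the excess risk that remains when an $M$-member REC, trained on unlimited data, competes with the best $m$-member REC.

- For $m=1$ we compute it exactly (Theorem 1).
- For all $m\le M$ we construct a class of VC dimension at most $V$ on which every algorithm loses $\Omega_V(m^{\frac12-\frac1{2V}}/M)$ (Theorem 2).
- We give a learning rule, SPLICE, that matches this bound up to a factor $\ln(2m)$ on every class and perturbation set (Theorem 3).

## 2. Background and Related Work

**Randomized Ensembles.** Pinot et al. (2020), Dbouk & Shanbhag (2023) and Gnecco Heredia et al. (2023) study when a mixture improves on its members for a given distribution. Feige et al. (2015) and Attias et al. (2022) bound the generalization error of mixtures. Their bounds require a finite perturbation set.

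**Robust Learning.** Montasser et al. (2019) showed that a learner returning one member of a VC class can fail at every sample size, whereas majority votes succeed. Their negative result is the case $m=M=1$ of our question. Montasser (2026) obtained sample complexity linear in $V$ by bagging. He also showed that the number of calls to a robust empirical risk minimizer must grow with the dual VC dimension, however large the sample. Hanneke & Shaeiri (2026) obtained optimal rates by training on random halves of the sample. The benchmark in these results is the best single classifier.

**Competing with Mixtures.** Attias & Hanneke (2023) proved that convex classes of finite fat-shattering dimension are properly robustly learnable. RECs of unbounded size can therefore be learned. Sparsifying the output with the approximations of Matoušek et al. (1993) gives a gap of $\tilde O_V(M^{-\frac12-\frac1{2V}})$. To our knowledge, this is the best upper bound against ensembles available from earlier work, and it does not improve for small targets. We know of no earlier lower bound that grows with $m$ in the range $m\le M$.

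## 3. Preliminaries & Problem Setup

**Notation.** Let $\mathcal H$ be a class of classifiers $f:\mathbb R^d\to\{0,1\}$, and let $\mathcal S\subset\mathbb R^d$ be a nonempty bounded perturbation set. Write $\Delta_m$ for the probability simplex in $\mathbb R^m$, and $\mathbb N=\{0,1,\dots\}$. An $m$-member REC is a tuple $g=(f_1,\dots,f_m)\in\mathcal H^m$ together with $\alpha\in\Delta_m$. Repeated members and zero weights are allowed. Its loss at $z=(x,y)$ is
$$r(z)=\max_{\delta\in\mathcal S}\sum_{j=1}^m\alpha_j\,\mathbb 1\{f_j(x+\delta)\ne y\},$$
and its adversarial risk is $\eta=\mathbb E_{z\sim\mathcal D}[r(z)]$. Let $\eta_m^*$ be the infimum of $\eta$ over $m$-member RECs.

We write $g(x)\in\{0,1\}^m$ for the vector of predictions, and $\mathcal U(g)=\{g(x):x\in\mathbb R^d\}$. The symbol $C_V$ denotes constants that depend only on $V$. We make the customary assumption that all quantities under an expectation are measurable.

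**Definition 1.** For $m\le M$, the *learning gap* with $n$ examples is
$$\gamma_n(\mathcal H,\mathcal S,m,M)=\inf_{\mathcal A}\ \sup_{\mathcal D}\ \Big(\mathbb E\big[\eta(\mathcal A(z_1,\dots,z_n))\big]-\eta_m^*\Big).$$
Here the $z_i$ are i.i.d. from $\mathcal D$, and $\mathcal A$ ranges over randomized rules that return an $M$-member REC over $\mathcal H$. The *irreducible gap* $\Gamma(V,m,M)$ is the supremum of $\inf_n\gamma_n$ over all $\mathcal S$ and all $\mathcal H$ of VC dimension at most $V$.

The rule $\mathcal A$ knows $\mathcal H$ and $\mathcal S$, has unlimited computation, and may use any sampling probability. Since $m\le M$, every target ensemble is itself a permitted output. A positive gap is thus caused by learning, and not by approximation.

## 4. The Irreducible Gap of a Randomized Ensemble

This section states the main results. Complete proofs are in Appendix A.

### 4.1 Special Case of a Single Target Classifier

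**Theorem 1.** *For all $V,M\ge1$,*
$$\Gamma(V,1,M)=\min\Big\{1,\frac{2^V-1}{M}\Big\}.$$

**Interpretation.** The lower bound holds even when some classifier has zero adversarial risk. In the worst case, the first $2^V-1$ members therefore guarantee nothing. Beyond that size the gap decays as $1/M$, like the bound of Dbouk & Shanbhag (2023) for equal risks. An exponential dependence on $V$ is anticipated by the oracle lower bound of Montasser (2026). Theorem 1 gives the exact value for RECs.

### 4.2 Bounds for Targets of Any Size

**Theorem 2.** *Let $V,m\ge1$, and let $\mathcal S$ be any infinite bounded set. There is a class $\mathcal H$ of VC dimension at most $V$ such that, for every $M\ge m$ and every $n$,*
$$\gamma_n(\mathcal H,\mathcal S,m,M)\ \ge\ \frac{2^{-V/2}}{200}\cdot\frac{m^{\frac12-\frac1{2V}}}{M}.$$

**Theorem 3.** *Let $V\ge 1$ and $m\le M$. For every $\mathcal S$, every $\mathcal H$ of VC dimension at most $V$, and all $n\ge n_0(V,m,M)$,*
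$$\gamma_n(\mathcal H,\mathcal S,m,M)\ \le\ C_V\,\frac{m^{\frac12-\frac1{2V}}\ln(2m)}{M}.$$

Taking $m=M$ gives the limit for the task that BARRE addresses.

**Corollary 1.** *For fixed $V$, $\Gamma(V,M,M)=\tilde\Theta\big(M^{-\frac12-\frac1{2V}}\big)$.*

**Implications of the lower bound.** No algorithm that returns $M$ members approaches the best $M$-member REC uniformly over distributions. Exact attacks and optimal sampling probabilities do not change this. The rate in Corollary 1 is also the rate, recalled in Section 2, for competing with ensembles of *unbounded* size. A promise that the target has exactly the learner's size is therefore worth at most logarithmic factors.

**Implications of the upper bound.** A promise that the target is smaller does help. For fixed $m$ and $V$ the gap is $\Theta(1/M)$. More generally, the least $M\ge m$ that brings the gap below $\varepsilon$ is $\tilde\Theta_V(m+m^{\frac12-\frac1{2V}}/\varepsilon)$.

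**Source of the Gap.** In our construction for $V\ge 2$ and $m\ge2^{V+1}$, every individual classifier has loss $1$ at every data point. No member can overfit, unlike in Montasser et al. (2019). What the learner cannot infer is which members can be fooled *together*.

**Intuition.** The classifiers are arranged in one long list. Each carries a point or a direction of a finite geometry $\mathbb F_q^V$. A perturbation cuts the list in two, and selects a hyperplane before the cut and a direction after it. The target is a block of the list that the adversary may not cut, and it puts equal weight on every hyperplane and every direction. The learner cannot locate this block, so its own members can be cut anywhere. Every run of consecutive members must then be balanced across all hyperplanes. A run that covers only half of the points cannot be.

## 5. A Splicing Algorithm for Randomized Ensembles

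Algorithm 1 is given the weights $\alpha$ of a target REC and the target's losses on the training set. These have finitely many possible values after rounding, so the full learner tries them all and selects by validation (Lemma 3). The integers $T$ and $L$ are specified in Lemmas 7 and 6.

> **Algorithm 1: SPLICE**
>
> **Input:** weights $\alpha\in\Delta_m$, examples $z_1,\dots,z_n$, target losses $r(z_1),\dots,r(z_n)$.
>
> 1. Repeat $L$ times independently. Keep each example with probability $1/2$. Record the first tuple, in a fixed well-ordering of $\mathcal H^m$, whose loss with weights $\alpha$ is at most $r(z_i)$ at every kept $z_i$.
> 2. Among the recorded tuples, find a sublist $g_1,\dots,g_T$ along which $g_t(x)$ changes few times for every $x$ (Lemma 6).
> 3. Find sparse vectors $\beta_1,\dots,\beta_T\in\Delta_m$ that imitate $\alpha$ on every interval of indices (Lemma 7).
>
> **Output:** the REC that gives weight $\beta_{t,j}/T$ to the $j$-th member of $g_t$.

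After Step 1, at a typical test point, each perturbation makes only a bounded number of tuples worse than the target. The tuples affected depend on the perturbation, so the weight must be spread over many tuples. Keeping $M/m$ whole tuples would give a gap of order $m/M$. SPLICE instead takes a bounded number of members per tuple on average. Step 2 ensures that, at any one input, these members behave as though they came from a bounded number of tuples. Step 3 ensures that each of the resulting pieces resembles a complete ensemble.

## 6. Discussion

We have determined how the excess risk of the best possible training algorithm depends on the sizes of the learned and target ensembles. The result is exact for $m=1$. For larger $m$, a factor $\ln(2m)$ and the dependence of the constants on $V$ remain open.

These are worst-case statements. The hard classes are combinatorial constructions. They rule out guarantees based on VC dimension alone, but not guarantees that use the structure of a particular architecture. SPLICE relies on Ramsey's theorem, so its sample size is enormous. Whether its gap can be reached with polynomially many examples is open.

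## A. Proofs

### A.1 Useful Lemmas

Throughout, $k=2^{V+1}$. We use Ramsey's theorem for hypergraphs and the following facts, in which $\mathcal H$ has VC dimension at most $V$.

- **(F1)** On any $n$ inputs, $\mathcal H$ realizes at most $(n+1)^V$ patterns. No $k$ classifiers produce all $2^k$ prediction vectors, and any $R$ classifiers produce at most $(R+1)^{k-1}$ prediction vectors (Sauer, 1972; Assouad, 1983).
- **(F2)** Any $m$ classifiers in $\mathcal H$ can be ordered so that, for every $x$, their sequence of predictions changes value at most $C_Vm^{1-1/V}$ times. For $V\ge2$ this is the spanning path theorem of Chazelle & Welzl (1989), with the packing bound of Haussler (1995). For $V=1$, the sets $\{j:f_j(x)\ne f_1(x)\}$ are pairwise nested or disjoint. They are therefore all intervals in a suitable order, which gives at most two changes.
- **(F3)** For fixed $\kappa\ge2$, a $\kappa$-uniform hypergraph on $R$ vertices that contains no complete $\kappa$-partite subhypergraph with parts of size two has $o(R^\kappa)$ edges (Erdős, 1964).

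The first lemma hides the target, in the spirit of Montasser et al. (2019). A *code* is a finitely supported map $c:\mathbb N\to\mathbb N$, so there are countably many codes. A code *fits* a pair $(a,s)$ if $c(a)=s$.

**Lemma 1.** *Let $c^*$ take independent uniform values in $[N]$ on $[N]$, and vanish elsewhere. Generate pairs $(a,c^*(a))$ with $a$ uniform in $[N]$. If a randomized rule sees $n$ such pairs and outputs at most $M$ codes, then one of its codes fits a fresh pair with probability at most $(n+M)/N$.*

*Proof.* The fresh $a$ was already seen with probability at most $n/N$. Otherwise $c^*(a)$ is uniform and independent of the output. ∎

Now fix a target $(g^*,\alpha)$ with loss function $r$. A tuple $g=(f_1,\dots,f_m)$ *violates* $(z,\delta)$ if
$$\sum_j\alpha_j\mathbb 1\{f_j(x+\delta)\ne y\}>r(z).$$
The tuple $g^*$ never violates, so Step 1 of SPLICE is well defined. Given $z$ and a list $g_1,\dots,g_R$, the *violation sets* are the sets $\{t:g_t\text{ violates }(z,\delta)\}$ for $\delta\in\mathcal S$.

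The first half of the next proof adapts the subsampling approach of Montasser (2026) and Hanneke & Shaeiri (2026).

**Lemma 2.** *Suppose that, for every $z$, every list of $R$ tuples has at most $\phi(R)=o(R^\kappa)$ violation sets of size $\kappa$. Fix $L$, run Step 1 of SPLICE, and draw a fresh $z$. The probability that some $(z,\delta)$ is violated by at least $\kappa$ of the $L$ tuples tends to $0$ as $n\to\infty$. The rate depends only on $V,m,L,\kappa,\phi$.*

*Proof.* Let $g_J$ be the tuple recorded when the kept examples have index set $J$. Put $p=\max_\delta\mathbb P_J\{g_J\text{ violates }(z,\delta)\}$. This is a function of the sample and of $z$.

*Bounding $p$.* Fix $z_1,\dots,z_{n+1}$. Let $p_i$ be the value of $p$ when $z_i$ is the fresh point and the others form the sample, and let $\delta_i$ attain it. Let $v_i(g)$ indicate that $g$ violates $(z_i,\delta_i)$.

Draw $J\subseteq[n+1]$ uniformly. Set $\sigma_i=-1$ for $i\in J$ and $\sigma_i=1$ otherwise. Since $v_i(g_J)=0$ for $i\in J$,
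$$\frac12\sum_ip_i=\mathbb E\sum_i\sigma_iv_i(g_J)\le\mathbb E\max_g\sum_i\sigma_iv_i(g)\le\sqrt{2(n+1)\,mV\ln(n+2)}.$$
The last step is the maximal inequality for Rademacher sums, since by (F1) there are at most $(n+2)^{mV}$ vectors $v(g)$. By exchangeability, $\mathbb E p\le2\sqrt{2mV\ln(n+2)/(n+1)}$, which tends to $0$.

*Joint violations.* Fix the sample and $z$. Let $\psi$ be the probability that $\kappa$ independent tuples from Step 1 violate a common $(z,\delta)$. For each $\kappa$-list where this happens, fix one such $\delta$ as its witness.

Draw $R$ independent tuples. The witness of a given $\kappa$-subset is independent of the remaining tuples, and each of them violates it with probability at most $p$. So the subset is itself a violation set with probability at least $\psi-Rp$. Hence $\binom R\kappa(\psi-Rp)\le\phi(R)$.

By a union bound, the probability in the statement is at most
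$$\binom L\kappa\mathbb E\psi\le\binom L\kappa\Big(R\,\mathbb Ep+\phi(R)\Big/\binom R\kappa\Big).$$
Choose $R$ large, and then $n$ large. ∎

The next lemma is the guess-and-validate reduction of Hopkins et al. (2022).

**Lemma 3.** *Suppose a rule receives $\alpha$, $n$ examples and their target losses. Suppose it returns an $M$-member REC of expected risk at most $\mathbb E[r(z)]+\varepsilon$, for every $\mathcal D$ and every $m$-member target. Then for each $\xi>0$ there is $n'=n'(m,n,\xi)$ with $\gamma_{n+n'}\le\varepsilon+3\xi$.*

*Proof.* Fix a finite $\xi$-net of $\Delta_m$ in the $\ell_1$ norm. Some target with $\alpha$ in the net has risk at most $\eta_m^*+2\xi$. Given $\alpha$, each $r(z_i)$ is one of at most $2^m$ subset sums.

Run the rule for every $\alpha$ in the net and every assignment of these values, returning an arbitrary classifier if a run fails. The number of runs depends only on $m,n,\xi$, and one run has the correct input. Return the output with the least empirical risk on $n'$ fresh examples. By Hoeffding's inequality, this selection costs at most $\xi$ in expectation when $n'$ is large. ∎

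### A.2 Proof of Theorem 1

**Lower bound.** Let $\mathcal S$ be any infinite bounded set. Choose points $x_{a,s}$, for $(a,s)\in\mathbb N^2$, whose translates $x_{a,s}+\mathcal S$ are disjoint. For each $(a,s)$, consider the sets of at most $2^V-1$ codes, none of which fits $(a,s)$. This family is countable, so we may fix a surjection $\delta\mapsto C_{a,s}(\delta)$ from $\mathcal S$ onto it. For each code $c$, define
$$f_c(x_{a,s}+\delta)=\mathbb 1\{c\in C_{a,s}(\delta)\},$$
and let $f_c=0$ elsewhere.

Shattering $V+1$ inputs requires $2^V$ classifiers to predict $1$ at each of them. So the VC dimension is at most $V$.

Let the data be $(x_{a,s},0)$, with $(a,s)$ generated as in Lemma 1. Then $f_{c^*}$ has zero risk. If none of the learner's codes fits $(a,s)$, the adversary can fool its $2^V-1$ heaviest members at once, or all of them if there are fewer. Averaged over $c^*$, the expected risk is thus at least
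$$\Big(1-\frac{n+M}{N}\Big)\min\Big\{1,\frac{2^V-1}{M}\Big\}.$$
Let $N\to\infty$.

**Upper bound.** Take $m=1$ and $\kappa=2^V$. We check the hypothesis of Lemma 2. If $r(z)=1$ there are no violations. If $r(z)=0$, a violation is a misclassification.

Suppose the violation sets of size $\kappa$ contain a complete $\kappa$-partite hypergraph with parts of size two. Identify its parts with the $2^V$ antipodal pairs of $\{0,1\}^{V+1}$. For each $i\in[V+1]$, the set $\{w:w_i=1\}$ contains one vertex from each part. It is therefore the violation set of some $\delta_i$. The classifier at vertex $w$ errs at $x+\delta_i$ exactly when $w_i=1$, so these $V+1$ inputs are shattered. This is impossible, and (F3) gives the hypothesis.

Run Step 1 with $L=M$ and weight the classifiers equally. With probability $1-o(1)$, the loss at a fresh $z$ is at most $r(z)+(2^V-1)/M$. Lemma 3 and the trivial bound $1$ complete the proof. ∎

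### A.3 Proof of Theorem 2

If $V=1$ or $m<2^{V+1}$, then $m^{\frac12-\frac1{2V}}\le\min\{M,2^V-1\}$, and the class of Section A.2 suffices. So assume $V\ge2$ and $m\ge2^{V+1}$. Let $q\ge2$ be the largest power of two with $2q^V\le m$. Then $q>\frac12(m/2)^{1/V}$, so
$$q^{(V-1)/2}\ge2^{-V/2}\,m^{\frac12-\frac1{2V}}.\tag{1}$$

#### A.3.1 Construction

A *type* is either a *point* of $\mathbb F_q^V$ or a *direction*, meaning one of the $q+1$ one-dimensional subspaces of $\mathbb F_q^2\times\{0\}^{V-2}$.

Every affine hyperplane $A\subset\mathbb F_q^V$ is parallel to at least one direction. Fix such a direction $b(A)$, using the same one for parallel hyperplanes. Every direction occurs as some $b(A)$, because some hyperplane is parallel to it and to no other direction.

The class has one classifier for each pair of a code and a type. Assign the classifiers to positions $1,2,3,\dots$ so that those sharing a code form a consecutive *block*.

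A *test* is a pair $(A,\theta)$ with $\theta\in\mathbb N$. The classifier of type $\tau$ at position $i$ predicts $1$ on this test exactly when
$$\big(\tau\text{ is a point of }A\text{ and }i\le\theta\big)\quad\text{or}\quad\big(\tau=b(A)\text{ and }i>\theta\big).$$
The test is *admissible* at $(a,s)$ unless $\theta$ and $\theta+1$ both lie in the block of a code that fits $(a,s)$.

Choose points $x_{a,s,y}$, for $(a,s)\in\mathbb N^2$ and $y\in\{0,1\}$, with disjoint translates $x_{a,s,y}+\mathcal S$. Map each translate onto the countable set of tests admissible at $(a,s)$. Each classifier predicts at an input as it does on the corresponding test. Outside the translates, all classifiers predict $0$.

#### A.3.2 Properties of the Construction

**Lemma 4.** *The class has VC dimension at most $V$.*

*Proof.* Suppose that tests $(A_l,\theta_l)$, $l\in[V+1]$, are shattered. We identify a pattern with its set of ones. The patterns of any one type form a chain as the position varies.

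Represent a point $j$ by the vector $(j,1)\in\mathbb F_q^{V+1}$, and a direction spanned by $v$ by the vector $(v,0)$. Write $A_l=\{j:\lambda_l(j,1)=0\}$ for a nonzero linear form $\lambda_l$. A classifier predicts $1$ on test $l$ only if $\lambda_l$ vanishes on its vector.

The all-ones pattern occurs, so the $V+1$ forms vanish on a common nonzero vector. They are therefore linearly dependent. Let $C$ index a minimal dependent subset.

*Case $|C|\ge3$.* Consider the $|C|$ patterns on $C$ with exactly one zero.

- A point that realizes one of them lies in all but one of the hyperplanes in $C$. By minimal dependence it lies in all of them, so its pattern is $\{l\in C:i\le\theta_l\}$. These sets form a chain. Hence points realize at most one such pattern.
- A direction that realizes one of them equals $b(A_l)$ for more than half of the $l\in C$. This determines the direction. Hence directions also realize at most one such pattern.

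Since $|C|>2$, some pattern is missing.

*Case $|C|=2$.* Say $A_1=A_2=A$ and $\theta_1\le\theta_2$. A pattern beginning with $(1,0)$ can come only from the type $b(A)$, so all such patterns form a chain. For $V\ge3$ this contradicts shattering.

For $V=2$, the pattern $(1,0,1)$ forces $b(A_3)=b(A)$, so the lines $A_3$ and $A$ are equal or disjoint. The pattern $(0,1,1)$ is incomparable with $(1,0,1)$, so it must come from a point, which lies in $A\cap A_3$. Thus $A_3=A$. All nonzero patterns now lie in two chains, one from the points of $A$ and one from $b(A)$. Two chains cannot contain all three singletons. ∎

Fix an REC. Let $G(A,\theta)$ be the weight of its members that predict $1$ on the test $(A,\theta)$. Let $\omega=\max G-\min G$ over the tests admissible at $(a,s)$. The losses at $(x_{a,s,0},0)$ and $(x_{a,s,1},1)$ are $\max G$ and $1-\min G$. Their average is
$$\frac{1+\omega}{2}.\tag{2}$$

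**Lemma 5.** *If an REC has at most $M$ members, where $M\ge m$, and none of their codes fits $(a,s)$, then $\omega\ge q^{(V-1)/2}/(100M)$.*

*Proof.* Since $M\ge q^V$, the claimed bound is at most $1/(100q)$. So we may assume $\omega\le\frac1{2(q+1)}$.

*Every prefix is balanced.* Let $\theta$ be $0$ or the position of a member. Then every test $(A,\theta)$ is admissible. Among the members at positions up to $\theta$, let $\mu_\theta(A)$ be the weight of the points in $A$, let $W_\theta$ be the weight of all points, and let $\nu_\theta(b)$ be the weight of direction $b$. Then
$$|\mu_\theta(A)-\nu_\theta(b(A))|=|G(A,\theta)-G(A,0)|\le\omega.$$
Averaging over the $q$ translates of $A$ gives the first inequality below. The triangle inequality then gives the second:
$$|W_\theta/q-\nu_\theta(b(A))|\le\omega,\qquad|\mu_\theta(A)-W_\theta/q|\le2\omega.\tag{3}$$

*Some short run is heavy.* Let $W$ be the total weight of the points. Apply the first inequality of (3) at the last member, and sum over the directions. This gives $1-W\le(q+1)(W/q+\omega)$, so $W\ge1/5$.

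Split the point members, in order of position, into at most $\lceil2M/q^V\rceil$ runs of at most $q^V/2$ members each. Since $M\ge2q^V$, there are at most $5M/(2q^V)$ runs. Some run therefore has weight $w\ge2q^V/(25M)$. Let $\pi$ be the probability distribution that it induces on $\mathbb F_q^V$. The run is a difference of two prefixes, so (3) gives
$$w\,|\pi(A)-1/q|\le4\omega\quad\text{for every }A.\tag{4}$$

*No short run is balanced.* We use the standard second-moment bound for finite geometries (see Matoušek, 1999). A uniformly random affine hyperplane contains a given point with probability $1/q$. Given this, it contains any second point with probability $\rho=\frac{q^{V-1}-1}{q^V-1}\le\frac12$. Hence
$$\mathbb E\,\pi(A)=\frac1q,\qquad\mathbb E\,\pi(A)^2=\frac{\rho+(1-\rho)\|\pi\|_2^2}{q}.$$
The second moment equals $q^{-2}$ when $\pi$ is uniform. Our $\pi$ has at most $q^V/2$ atoms, so $\|\pi\|_2^2\ge2q^{-V}$. Therefore
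$$\operatorname{Var}\pi(A)=\frac{1-\rho}{q}\big(\|\pi\|_2^2-q^{-V}\big)\ge\frac12q^{-V-1}.$$
Some $A$ thus has $|\pi(A)-1/q|\ge q^{-(V+1)/2}/\sqrt2$. By (4), $\omega\ge\sqrt2\,q^{(V-1)/2}/(100M)$. ∎

#### A.3.3 Main Proof

Generate $(a,s)$ as in Lemma 1. Draw $y$ uniformly and independently, and let the example be $(x_{a,s,y},y)$.

The target is the block of $c^*$, which has $q^V+q+1\le m$ members. Give each direction weight $\frac1{2q+1}$ and each point weight $\frac{q^{1-V}}{2q+1}$. These weights sum to $1$. At every data point, an admissible test has the whole block on one side of $\theta$. In either case $G=\frac1{2q+1}$. So $\omega=0$, and (2) gives $\eta_m^*\le1/2$.

The labels carry no information about $c^*$, so Lemma 1 applies to the learner's codes. By Lemma 5, equation (2) and $\omega\ge0$, the learner's expected risk, averaged over $c^*$, is at least
$$\frac12+\Big(1-\frac{n+M}{N}\Big)\frac{q^{(V-1)/2}}{200M}.$$
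Let $N\to\infty$, and apply (1) and Lemma 4. ∎

### A.4 Proof of Theorem 3

#### A.4.1 Useful Lemmas

The first lemma is a finite form of bounded alternation along indiscernible sequences, an idea from model theory (Guingona & Hill, 2014; Simon, 2015). What matters here is that the number of changes does not depend on $m$.

**Lemma 6.** *For all $m,T$ there is $L=L(V,m,T)$ with the following property. Every list of $L$ tuples from $\mathcal H^m$ has a sublist $g_1,\dots,g_T$ such that:*

1. *all the sets $\mathcal U(g_t)$ are equal;*
2. *for every $x$, the sequence $g_1(x),\dots,g_T(x)$ changes value at most $2k-2$ times.*

*Proof.* We pass to a sublist three times. Each sublist can be made as long as needed by taking $L$ large. First, property 1 is obtained by the pigeonhole principle.

Second, color each $k$-subset of the list by words $(w_1,\dots,w_m)$. Here $w_j\in\{0,1\}^k$ is a prediction vector that the $j$-th members of those $k$ tuples never produce, which exists by (F1). Pass to a monochromatic sublist.

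For each $x$ and $j$, the predictions of the $j$-th members now avoid $w_j$ as a subsequence. An alternating sequence of length $2k$ contains every binary word of length $k$. So each coordinate changes fewer than $2k$ times, and $g_t(x)$ changes fewer than $2km$ times. This remains true in any further sublist.

Third, color a $2k$-subset $t_1<t_1'<\dots<t_k<t_k'$ red if some $x$ *separates* all its pairs, meaning that $g_{t_i}(x)\ne g_{t_i'}(x)$ for every $i$. Color it blue otherwise.

Suppose there is an all-red sublist of length $2R$, and group it into $R$ consecutive pairs. Any $k$ of these pairs are separated by a common $x$. Each $x$ separates fewer than $2km$ pairs. By (F1), there are at most $(2Rm+1)^{k-1}$ possible sets of separated pairs. Thus
$$\binom Rk\le2^{2km}(2Rm+1)^{k-1},$$
which fails for large $R$.

Ramsey's theorem therefore gives an all-blue sublist of length $T$. If some $x$ produced $2k-1$ changes along it, taking every other change would give $k$ disjoint separated pairs, and hence a red subset. ∎

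The second lemma combines halving along a path with few crossings (Matoušek et al., 1993) with a nested random ordering like that of Owen (1995).

**Lemma 7.** *For $m\le M$ there is an integer $T=T(m,M)\ge M/8$ with the following property. For every $g\in\mathcal H^m$ and $\alpha\in\Delta_m$, there are $\beta_1,\dots,\beta_T\in\Delta_m$, with at most $M$ nonzero entries in total, such that*
$$\Big|\sum_{t\in I}u^\top(\beta_t-\alpha)\Big|\le B:=C_V\,m^{\frac12-\frac1{2V}}\ln(2m)$$
*for every $u\in\mathcal U(g)$ and every interval $I\subseteq[T]$.*

*Proof.* Write $\mathcal U=\mathcal U(g)$, so that $|\mathcal U|\le(m+1)^{k-1}$. By (F2), order the members so that each $u\in\mathcal U$ changes value at most $X=C_Vm^{1-1/V}$ times. Let $P$ be the largest power of two not exceeding $m$. Put $Q=\max\{1,\lfloor M/(2m)\rfloor\}$ and $T=QP$. Then $T\ge M/8$.

*Step 1: cutting $\alpha$ into $P$ pieces.* Partition $[0,1)$ into consecutive intervals of lengths $\alpha_1,\dots,\alpha_m$. Independently for each $i\in[P]$, draw a uniform point of $[\frac{i-1}P,\frac iP)$, and let $j_i$ index the interval containing it. The $j_i$ are nondecreasing, so $\sum_i|u_{j_{i+1}}-u_{j_i}|\le X$. Let $e_1,\dots,e_m$ be the standard basis.

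If $M\ge2m$, put $\zeta_i=\mathbb E[e_{j_i}]$. These vectors sum to $P\alpha$ and have at most $m+P-1\le2m$ nonzero entries in total.

If $M<2m$, so that $Q=1$, put $\zeta_i=e_{j_i}$. These vectors have $P\le M$ nonzero entries. For each $u$, at most $X$ of the independent variables $u_{j_i}$ are nonconstant. By Hoeffding's inequality and a union bound, we can fix an outcome with
$$\Big|\sum_{i=1}^Pu^\top(\zeta_i-\alpha)\Big|\le\sqrt{X\ln(2|\mathcal U|)}\quad\text{for all }u\in\mathcal U.\tag{5}$$

In both cases the sequence $h_u(i)=u^\top\zeta_i$ takes values in $[0,1]$ and has total variation at most $X$. In the first case this follows by Jensen's inequality. Let $\bar h_u$ be the mean of the sequence.

*Step 2: ordering the pieces.* If $P=1$ there is nothing to do. Otherwise, order $[P]$ recursively as follows. Given an increasing list $\Lambda$, pair its first element with its second, its third with its fourth, and so on. For each pair, a fair coin sends one element to the left half and the other to the right half. Then order each half in the same way. Let $i_1,\dots,i_P$ be the resulting order.

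For a list $\Lambda$ in the recursion, let $D_\Lambda$ be the sum of $h_u$ over its left half minus the sum over its right half. Conditionally on the earlier levels, $D_\Lambda$ is a Rademacher sum. Its coefficients are at most $1$ in absolute value, and their absolute values sum to at most $X$. Their squares therefore sum to at most $X$.

Let $\chi_\Lambda(s)$ be $1$ on the slots assigned to the left half of $\Lambda$, $-1$ on the slots of its right half, and $0$ elsewhere. The Haar expansion is
$$h_u(i_s)-\bar h_u=\sum_\Lambda\frac{D_\Lambda}{|\Lambda|}\,\chi_\Lambda(s).$$
Sum this over $s\le t$. At each of the $\log_2P$ levels, only the list whose slots include $t$ contributes, and its $D_\Lambda$ has a deterministic coefficient in $[0,\frac12]$. By the Azuma–Hoeffding inequality,
$$\mathbb P\Big\{\Big|\sum_{s\le t}\big(h_u(i_s)-\bar h_u\big)\Big|>E\Big\}\le2\exp\Big(-\frac{2E^2}{X\log_2P}\Big).$$
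Take $E=\sqrt{X\log_2P\cdot\ln(2P|\mathcal U|)}$. A union bound over $t$ and $u$ yields an order in which all these sums are at most $E$ in absolute value.

*Step 3: repeating.* Let $\beta_1,\dots,\beta_T$ be the sequence $\zeta_{i_1},\dots,\zeta_{i_P}$ repeated $Q$ times. It has at most $M$ nonzero entries. The terms $u^\top\beta_t-\bar h_u$ sum to zero over each period, so their sum over any interval is at most $2E$ in absolute value.

Replacing $\bar h_u$ by $u^\top\alpha$ changes nothing when $M\ge2m$. When $M<2m$, it adds at most the right side of (5). The total is at most $C_V\sqrt X\ln(2m)$. ∎

#### A.4.2 Main Proof

Fix a target $(g^*,\alpha)$. Run SPLICE with $T$ from Lemma 7 and $L$ from Lemma 6, applying Lemma 7 to $g_1$. The output has at most $M$ members.

For fixed $z$, a violation set of $R$ tuples is determined by the predictions of their $Rm$ members at $x+\delta$. By (F1), there are at most $(Rm+1)^{k-1}=o(R^k)$ such sets. Lemma 2 therefore applies with $\kappa=k$. With probability $1-o(1)$, a fresh $z=(x,y)$ has fewer than $k$ violating tuples for every $\delta$.

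Fix such a $z$ and any $\delta\in\mathcal S$. Let $u_t\in\{0,1\}^m$ indicate the members of $g_t$ that misclassify $x+\delta$. Then
$$\sum_{t=1}^Tu_t^\top\alpha\le T\,r(z)+k.$$

By Lemma 6, $[T]$ splits into fewer than $2k$ intervals on which $u_t$ is constant. Each $u_t$ or its complement belongs to $\mathcal U(g_1)$. Complementing only changes the sign of $u^\top(\beta_t-\alpha)$, so Lemma 7 applies on each interval. The weight of the members that misclassify $x+\delta$ is therefore
$$\frac1T\sum_{t=1}^Tu_t^\top\beta_t\le\frac1T\sum_{t=1}^Tu_t^\top\alpha+\frac{2kB}{T}\le r(z)+\frac{8k(1+2B)}{M}.$$

This holds for every $\delta$. Hence the expected risk of SPLICE is at most
$$\mathbb E[r(z)]+\frac{8k(1+2B)}{M}+o(1),$$
where the last term tends to $0$ at a rate depending only on $V,m,M$. Choose $n$ so that this term is at most $1/M$, and apply Lemma 3 with $\xi=1/M$. A learner may discard examples, so $\gamma_n$ is nonincreasing in $n$, and the theorem follows. ∎
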